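# The limits of Bayesian evidence in causal inference

Claude

*Autonomous unpublished manuscript*

## Summary

Under faithfulness, causal effects can sometimes be deduced from observational data despite hidden variables and an unknown time order. Robins et al. (2003) showed that such deductions are not uniformly consistent, and left Bayesian consistency as a possible defence of them. We determine how strong that defence can be in linear Normal models with arbitrarily many measured and hidden variables.

Every graph in which $X$ causes $Y$ has a rival, with two more hidden variables and an effect in any prescribed interval, against which the Bayes factor is at most of order $n^{1/2}$. The bound holds in finite samples, and its constant does not depend on the number of measured variables. Conversely, any closed interval of effects that faithfulness excludes has posterior probability at most of order $n^{-1/4}$. Thus the posterior probability of a gross error about an identified nonzero effect lies between the orders $n^{-1/2}$ and $n^{-1/4}$. Both orders occur. The converse rests on a characterisation of faithfulness involving only two parameters per measured variable. It also gives consistent confidence sets whose coverage, averaged over those parameters alone, holds uniformly over everything else.

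*Some key words:* Bayes factor; Causation; Confounding; Faithfulness; Latent variable.

## 1. Introduction

The procedures of Spirtes et al. (2000) infer causal effects from conditional independence relationships. They assume faithfulness, which says that no such relationship is due to a cancellation among parameters. Robins et al. (2003) proved that near-cancellations rule out uniformly consistent tests and, in their Theorem 6, that measuring further variables does not help. A natural reply is that near-cancellations are improbable, so that a Bayesian eventually learns the truth.

The force of this reply depends on the rate of learning. In small examples, Robins & Wasserman (1999) found Bayes factors of order $n^{1/2}$, which a prior sceptical about the absence of confounding easily outweighs. See Glymour et al. (1999) and Robins et al. (2003, § 7) for the ensuing discussion.

One might expect large systems to behave differently. Each independence that a rival model reproduces by accident ordinarily costs it a factor $n^{-1/2}$, so a conclusion supported by a hundred independences should be very secure. On the other hand, models with hidden variables are singular, and it is not obvious that any rate holds for all of them.

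We settle both questions for linear Normal models. However many independences support a nonzero effect, a single coincidence reproduces them all with any other value of the effect. In the other direction, no hidden structure can evade a consequence of faithfulness at a cost milder than $n^{-1/4}$. In an example with five variables the cost is exactly $n^{-1/4}$.

The closest related work concerns the volume of nearly unfaithful distributions for a given graph (Uhler et al., 2013; Lin et al., 2014). The latter paper explains how singularities determine the exponent of that volume. Here we take all hidden structures together and count only those near-cancellations that change the causal conclusion. Bayesian analyses of particular small systems include Mani et al. (2006), Bucur et al. (2017) and Lungu et al. (2026). For uniform inference over restricted classes, see Zhang & Spirtes (2003), Spirtes & Zhang (2014) and Zhao (2026).

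Section 2 describes the model and § 3 gives three examples. In § 4 we bound the evidence from above and in § 5 from below. Section 6 treats confidence sets and § 7 contains some remarks. Proofs are in Appendix 1, and graphical definitions in Appendix 2.

## 2. The model

### 2·1. *Graphs and priors*

Let $W=(W_1,\ldots,W_p)$ be the measured variables, among them a treatment $X$ and an outcome $Y$. Let $G$ be a directed acyclic graph on these and $h\ge0$ hidden variables, numbered $1,\ldots,h$. Each variable is a linear combination of its parents plus an independent error $\varepsilon_j\sim N(0,\omega_j)$, with $\omega_j>0$. Write $\gamma$ for the vector of coefficients and variances, and $\Sigma(\gamma)$ for the covariance matrix of $W$. The data $O^n=(O_1,\ldots,O_n)$ are independent copies of $W$, and $\hat\Sigma=n^{-1}\sum_i O_iO_i^{\rm T}$.

For measured $j$ and $k$, let $B_{jk}$ be the sum of the products of coefficients along the directed paths from $k$ to $j$ whose interior vertices are hidden. The $j$th column $v_j$ of $(I_p-B)^{-1}$ lists the total effects of $W_j$. The parameter of interest is the total effect of $X$ on $Y$,
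$$\theta=\theta(B)=\{(I_p-B)^{-1}\}_{YX}.$$

The prior $\pi$ gives positive mass to every graph and satisfies $E(e^{th})<\infty$ for all $t$. For instance, $h$ may be Poisson. Given the graph, the parameters are independent, with standard Normal coefficients and standard exponential variances. Other priors are discussed in § 7.

Throughout, $I$ is a nonempty finite union of closed intervals of positive length, possibly unbounded, and
$$\Pi_n(I)=\pi(\theta\in I\mid O^n).$$
For asymptotic statements, fix a graph $G$ and a closed ball $\mathcal K$, as small as we please, in its parameter space. Draw $\gamma$ from the prior restricted to $\mathcal K$, and then the data from $(G,\gamma)$. We write $\Pi_n(I)\lesssim a_n$ if $\Pi_n(I)/a_n$ is bounded in probability, $\Pi_n(I)\gtrsim a_n$ if the reciprocal is, and $\Pi_n(I)\asymp a_n$ if both are.

### 2·2. *What faithfulness excludes*

Call a $p\times p$ matrix $B$ acyclic if the arrows $k\to j$ with $B_{jk}\ne0$ form no directed cycle. Together with a positive definite $\Sigma$, it defines the model $W=BW+e$ with error covariance
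$$\Omega=(I_p-B)\Sigma(I_p-B)^{\rm T}.$$
Its path diagram has these arrows, and an edge $j\leftrightarrow k$ for each nonzero off-diagonal $\Omega_{jk}$. Separation in the diagram implies conditional independence (Koster, 1999). We call $(B,\Sigma)$ faithful if the converse holds, and put
$$\Theta(\Sigma)=\{\theta(B):B\text{ is acyclic and }(B,\Sigma)\text{ is faithful}\}.$$
Faithfulness identifies the effect when this set is a single point.

**Definition 1.** Faithfulness *excludes $I$ on $\mathcal K$* if every $\gamma\in\mathcal K$ gives the same set $\mathcal I$ of conditional independences among the measured variables, and $I\cap\Theta\{\Sigma(\gamma)\}=\varnothing$ for every $\gamma\in\mathcal K$.

The first requirement holds on small balls around almost every $\gamma$, since independences are polynomial equations in $\gamma$.

## 3. Three examples

*Example 1: Deducing an effect.* Let $G$ have arrows $Z_1\to X\leftarrow Z_2$ and $X\to Y$. Then $Z_1\perp\!\!\!\perp Z_2$ and $Z_1\perp\!\!\!\perp Y\mid X$, while $X$ is correlated with both $Z_1$ and $Z_2$. Faithfulness identifies $\theta$ as the regression coefficient of $Y$ on $X$. This is the structure in § 8 of Robins et al. (2003). We allow any further variables that preserve these relationships and leave $X$ an ancestor of $Y$.

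*Example 2: Deducing that there is no effect.* Delete $X\to Y$, so that $Y\perp\!\!\!\perp(X,Z_1,Z_2)$. Faithfulness gives $\theta=0$.

*Example 3: Deducing that an adjustment is valid.* Let $G$ have arrows from $Z_0$ to each of $Z_1,Z_2,X,Y$, together with $Z_1\to X\leftarrow Z_2$ and $X\to Y$. Given $Z_0$, the variables $Z_1$ and $Z_2$ are independent and both are correlated with $X$. Under faithfulness, $X$ therefore affects none of $Z_0,Z_1,Z_2$. The relationship $Z_1\perp\!\!\!\perp Y\mid(X,Z_0)$ then identifies $\theta$ as the coefficient of $X$ in the regression of $Y$ on $(X,Z_0)$.

We shall see that the posterior probability of a gross error has order $n^{-1/2}$, $n^{-1}$ and $n^{-1/4}$, respectively.

## 4. A limit on the evidence

Let $M$ be a child of $X$ in $G$, and let $m$ be its total effect on $Y$. The child may be hidden, or may be $Y$ itself, in which case $m=1$. Form $G^M$ by adding hidden variables $S$ and $L$, redirecting to $S$ all arrows into $X$, and adding arrows from each of $S,L$ to each of $X,M$. This elaborates the construction in Theorem A2 of Robins et al. (2003).

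For $K\ge1$, let $A_K$ be the set of parameters $\gamma$ of $G$ that satisfy the following conditions:

(a) $\theta$, the coefficient of $X\to M$ and the coefficients of arrows into $X$ have modulus at most $K$;

(b) $\omega_X$, $\omega_M$ and $|m|$ lie in $[1/K,K]$;

(c) $F(\gamma)=n^{-1}\sum_iE_\gamma(\varepsilon_X^2/\omega_X+\varepsilon_M^2/\omega_M\mid W=O_i)\le K$.

Condition (c) only removes parameters that fit badly, since $F(\gamma)$ has mean 2 when $\gamma$ generates the data.

**Theorem 1.** *There is $c>0$, depending only on $I$ and $K$, with the following property. For all $p$ and $n$, every data set, every $G$ in which $X$ has at most $K$ parents, and every child $M$ of $X$,*
$$\frac{\pi(G^M,\ \theta\in I\mid O^n)}{\pi(G^M)}\ \ge\ \frac c{n^{1/2}}\ \frac{\pi(G,\ \gamma\in A_K\mid O^n)}{\pi(G)}.\tag1$$
*This remains true if the event on the left also requires the error variances of $X,M,S,L$ to exceed $c$.*

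Here $p$ may be far larger than $n$, and nothing is assumed about how the data arose. The rival models are almost all faithful to $G^M$, and they need no nearly deterministic relationship. Distinct pairs $(G,M)$ give distinct graphs $G^M$, so (1) may be summed over graphs.

**Theorem 2.** *For every $G$, $\mathcal K$ and $I$:*

(i) *if $X$ is an ancestor of $Y$, then $\Pi_n(I)\gtrsim n^{-1/2}$;*

(ii) *if neither is an ancestor of the other, then $\Pi_n(I)\gtrsim n^{-1}$;*

(iii) *in all cases, $\Pi_n(I)\gtrsim n^{-3/2}$.*

The posterior uses the whole likelihood. These bounds therefore cover evidence from tetrad and inequality constraints as well as from independences.

## 5. The evidence that faithfulness guarantees

### 5·1. *A characterisation of faithfulness*

Faithfulness can be described as stability of independences under changes of all the parameters (Pearl, 2000, Ch. 2). With hidden variables there are arbitrarily many parameters, but $2p$ perturbations turn out to be enough. Let $u_j$ be the $j$th column of $\Sigma$, and define
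$$\Delta_j=v_jv_j^{\rm T},\qquad \Delta_j'=u_jv_j^{\rm T}+v_ju_j^{\rm T}.$$

**Theorem 3.** *Let $B$ be acyclic and $\Sigma$ positive definite. Then $(B,\Sigma)$ is faithful if and only if every conditional independence of $\Sigma$ also holds for*
$$\Sigma+\sum_{j=1}^pt_j\Delta_j\qquad\text{and for}\qquad\Sigma+t\Delta_j'\quad(j=1,\ldots,p),\tag2$$
*whenever $t,t_1,\ldots,t_p$ are sufficiently small.*

These perturbations have a causal meaning. For a measured variable with at least one parent, write its vector of coefficients as a unit vector times a length $\lambda_j$, which we call its gain. Changing $\omega_j$ moves $\Sigma$ along $\Delta_j$. Changing $\lambda_j$ moves it within the plane spanned by $\Delta_j$ and $\Delta_j'$.

### 5·2. *Rates*

For a triple $s=(a,b\mid C)$, let $f_s(\Sigma)$ be the minor with rows $(a,C)$ and columns $(b,C)$. It vanishes exactly when $W_a\perp\!\!\!\perp W_b\mid W_C$. Let $J(B,\Sigma)$ be the matrix with one row for each $s\in\mathcal I$, containing the derivatives of $f_s$ at $\Sigma$ in the $2p$ directions $\Delta_j,\Delta_j'$.

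**Theorem 4.** *If faithfulness excludes $I$ on $\mathcal K$, then*
$$\Pi_n(I)\lesssim n^{-1/4}.$$
*If, in addition, $J\{B,\Sigma(\gamma)\}$ has rank at least $k\ge1$ for all $\gamma\in\mathcal K$ and all acyclic $B$ with $\theta(B)\in I$, then $\Pi_n(I)\lesssim n^{-k/2}$.*

Theorems 2 and 4 give our main conclusion. Whenever $X$ causes $Y$ and faithfulness excludes $I$,
$$n^{-1/2}\ \lesssim\ \Pi_n(I)\ \lesssim\ n^{-1/4}.\tag3$$
Neither exponent can be improved, and nor can that in Theorem 2(ii).

**Theorem 5.** *In Examples 1–3, suppose that the set of conditional independences is constant on $\mathcal K$ and that $I$ contains none of the true effects for $\gamma\in\mathcal K$. Then faithfulness excludes $I$, and respectively*
$$\Pi_n(I)\asymp n^{-1/2},\qquad\Pi_n(I)\asymp n^{-1},\qquad\Pi_n(I)\asymp n^{-1/4}.$$

The last rate has a simple explanation. In the rival model $Z_0$ is a mediator, and two paths into it nearly cancel. If they fail to cancel by an amount $\tau$, the partial covariance of $Z_1$ and $Z_2$ is only of order $\tau^2$. The data therefore tolerate $|\tau|$ as large as $n^{-1/4}$.

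## 6. Confidence sets

Theorem 3 also shows how little prior information is needed to obtain confidence sets. Let $\mathcal P_D$ be the class of all distributions for $(G,\gamma)$ with the following property. Given the graph and all other parameters, the quantities $\log\lambda_j$ and $\omega_j$ for measured $j$ are independent, with densities bounded by $D$. The graph, the equations of the hidden variables and the directions of the coefficient vectors may be fixed arbitrarily. Faithfulness is not assumed.

**Theorem 6.** *For each $p$, $D$ and $\alpha\in(0,1)$, there are sets $C_n=C_n(O^n)$ such that*
$$\inf_{P\in\mathcal P_D}\mathrm{pr}_P(\theta\in C_n)\ge1-\alpha\qquad\text{for every }n.$$
*Moreover, under sampling from any positive definite $\Sigma$ and for every $\delta>0$, almost surely $C_n$ is eventually contained in the $\delta$-neighbourhood of $\Theta(\Sigma)$.*

Thus the diameter tends to zero wherever faithfulness identifies the effect. There is no conflict with Robins et al. (2003), because coverage is averaged over at most $2p$ parameters. It is uniform over all the others, however many there are.

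## 7. Remarks

In a randomised experiment $\theta$ is a continuous function of $\Sigma$, and the usual testing argument (Schwartz, 1965) makes the posterior probability of a gross error exponentially small. In the order of that probability, (3) says that $n$ observational subjects achieve what a multiple of $\log n$ randomised subjects achieve.

The results also extend the analysis of priors that vary with $n$. By (1), if $\pi_n(G)/\pi_n(G^M)=o(n^{-1/2})$, the rival with $\theta\in I$ outweighs $(G,A_K)$ whatever the data. Conversely, the proof of Theorem 4 shows that $\Pi_n(I)\to0$ in probability if $n^{1/4}\pi_n(G)\to\infty$ and each exponential moment of $h$ stays bounded.

Theorems 2, 4 and 5 hold, with the same proofs, for any prior whose density relative to $\pi$ is bounded above and, for each graph, bounded away from zero on bounded sets. Knowing the time order does not remove the limit (1), because $G^M$ and $G$ have the same ancestral relationships among the measured variables.

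Our results concern linear Normal models, and the constants in Theorems 4 and 6 depend on $p$. We have not characterised the graphs attaining each end of (3). Nor have we determined whether intermediate exponents occur, or whether the exponent in Theorem 2(iii) is attained.

## Appendix 1

### *Proofs*

The positive constants $c$ and $C$ may change from line to line. Matrix norms are operator norms.

*Proof of Theorem 1.* Let $Z$ be the vector of parents of $X$ in $G$. Write the altered equations of $G^M$ as
$$S=q^{\rm T}Z+\varepsilon_S,\qquad X=\lambda S+aL+\varepsilon_X',\qquad M=\cdots+b'X+gS+dL+\varepsilon_M',$$
where the dots stand for the other parents of $M$. Put $t=g/\lambda$ and eliminate $S$. We recover the equations of $G$, with coefficient vector $\beta=\lambda q$ for $X$, coefficient $b=b'+t$ on $X\to M$, and errors
$$\varepsilon_X=\lambda\varepsilon_S+aL+\varepsilon_X',\qquad\varepsilon_M=(d-ta)L-t\varepsilon_X'+\varepsilon_M'.$$
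This pair is independent of the other errors of $G$, and its covariance is
$$\tau=a(d-ta)\omega_L-t\omega_X'.$$

Let $\gamma$ be the parameter of $G$ with these coefficients and error variances. The likelihood in $G^M$ is a function $\mathcal L(\gamma,\tau)$, and $\mathcal L(\gamma,0)$ is the likelihood in $G$. Since the coefficient on $X\to M$ is $b-t$, the effect in $G^M$ is $\theta(\gamma)-tm$.

Use $(\gamma,\tau,t,\lambda,a,\omega_L,\omega_X')$ as coordinates. The original parameters are
$$q=\beta/\lambda,\qquad g=t\lambda,\qquad b'=b-t,\qquad d=ta+\frac{\tau+t\omega_X'}{a\omega_L},$$
$$\omega_S=\frac{\omega_X-a^2\omega_L-\omega_X'}{\lambda^2},\qquad\omega_M'=\omega_M-\frac{(\tau+t\omega_X')^2}{a^2\omega_L}-t^2\omega_X'.\tag{A1}$$
The Jacobian is triangular, with determinant of modulus $\lambda^{-\dim Z-1}(a\omega_L)^{-1}$.

Fix a bounded interval $I_0\subset I$ of positive length. For $\gamma\in A_K$, restrict the other coordinates by
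$$\lambda,a\in[1,2],\quad\omega_L,\omega_X'\in[\eta,2\eta],\quad|\tau|\le\eta n^{-1/2},\quad\theta(\gamma)-tm\in I_0.$$
Then $t$ is uniformly bounded and ranges over an interval of length at least $|I_0|/K$. Choose $\eta=\eta(I,K)\le1/(2K)$ small enough that (A1) gives $\omega_S,\omega_M'\ge1/(8K)$.

At most $K+9$ parameters are altered, and all are bounded in terms of $I$ and $K$. The others have the same prior in both graphs. Hence the prior density given $G^M$, in the new coordinates, is at least $c(I,K)$ times the prior density of $\gamma$ given $G$.

It remains to compare likelihoods. Let $\phi_\rho$ be the standard bivariate Normal density with correlation $\rho=\tau(\omega_X\omega_M)^{-1/2}$, so that $\rho^2\le1/(4n)$. The likelihood ratio for one observation is the conditional expectation, under $\gamma$ and given that observation, of $\phi_\rho/\phi_0$ evaluated at the two standardised errors. Also,
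$$\log\frac{\phi_\rho(x,y)\phi_{-\rho}(x,y)}{\phi_0(x,y)^2}=-\log(1-\rho^2)-\frac{\rho^2(x^2+y^2)}{1-\rho^2}\ge-\frac{x^2+y^2}n.$$
Jensen's inequality gives $\mathcal L(\gamma,\tau)\mathcal L(\gamma,-\tau)\ge e^{-F(\gamma)}\mathcal L(\gamma,0)^2$. Therefore
$$\mathcal L(\gamma,\tau)+\mathcal L(\gamma,-\tau)\ge2e^{-K/2}\mathcal L(\gamma,0).$$
Integration over the restricted coordinates, and then over $A_K$, proves (1). The four error variances are bounded below throughout this region. □

**Lemma A1.** *Let $\gamma_0$ be a parameter of $G$. Let $x$ denote the parameter of another graph, with covariance matrix $\Sigma'(x)$. Suppose that a smooth map $x\mapsto\{\gamma(x),\tau(x)\}$, with $\tau(x)\in\mathbb R^k$, has surjective derivative at $x_0$ and sends $x_0$ to $(\gamma_0,0)$. Suppose also that, near $x_0$:*

(a) *the effect lies in $I$;*

(b) *all error variances are positive when all $\tau_i(x)>0$;*

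(c) $\|\Sigma'(x)-\Sigma\{\gamma(x)\}\|\le C\|\tau(x)\|^r$.

*If such a construction exists for almost every $\gamma_0\in\mathcal K$, then $\Pi_n(I)\gtrsim n^{-k/(2r)}$.*

*Proof.* Complete $(\gamma,\tau)$ to a system of coordinates on a product neighbourhood, in which $\gamma$ ranges over a small ball $U$ about $\gamma_0$. The prior density in these coordinates is bounded below where all $\tau_i>0$.

The loglikelihood, as a function of $\Sigma$, has gradient $(n/2)\Sigma^{-1}(\hat\Sigma-\Sigma)\Sigma^{-1}$. Suppose that $\|\Sigma(\gamma)-\hat\Sigma\|\le tn^{-1/2}$ and $0<\tau_i<n^{-1/(2r)}$ for all $i$. By (c), for large $n$ the loglikelihoods at $x$ and at $\gamma$ differ by at most a constant depending on $t$. Integrating, we obtain
$$\Pi_n(I)\ge c_t\,n^{-k/(2r)}\,\pi(H\mid O^n),\qquad H=\{G,\ \gamma\in U,\ \|\Sigma(\gamma)-\hat\Sigma\|\le tn^{-1/2}\}.$$

Given $G$ and $\gamma\in U$, the event $H$ has probability close to one for large $t$, uniformly in $n$. Under the joint law of parameters and data, $\mathrm{pr}\{H,\ \pi(H\mid O^n)\le\delta\}\le\delta$. The conclusion follows for $\gamma$ drawn from $U$. Finitely many such balls cover all but an arbitrarily small part of the prior mass of $\mathcal K$. □

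*Proof of Theorem 2.* (i) Choose a child $M$ of $X$ on a directed path to $Y$. Then $m\ne0$ for almost every $\gamma$, and the coordinates (A1) satisfy Lemma A1 with $k=r=1$.

(ii) Add $X\to Y$, with coefficient $b$, to $G$. This creates no cycle. Apply the same construction with $M=Y$, and let $(\tau,b)$ play the role of $\tau$ in Lemma A1. Now $k=2$ and $r=1$.

(iii) Turn $X$ and $Y$ into hidden variables $X^*$ and $Y^*$, keeping their arrows. Add measured variables
$$X=\lambda X^*+\varepsilon_X,\qquad Y=\mu Y^*+tX+gX^*+\varepsilon_Y.$$
The effect is $t$. Let $\gamma(x)$ be the parameter of $G$ obtained by rescaling $X^*$ by $\lambda$ and $Y^*$ by $\mu$, and let $\tau=(\omega_X,\omega_Y,t\lambda+g)$. When $\tau=0$ we have $X=\lambda X^*$ and $Y=\mu Y^*$, so the two covariance matrices agree. Lemma A1 applies with $k=3$ and $r=1$, at a point with $\lambda=\mu=1$ and $t$ interior to $I$. □

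*Proof of Theorem 3.* Suppose first that $(B,\Sigma)$ is faithful. The first perturbation in (2) changes only the diagonal of $\Omega$, so it preserves the diagram. Multiplying the right side of the $j$th equation, including its error, by $1+t$ replaces $W$ by $W+tv_jW_j$. This has covariance $\Sigma+t\Delta_j'+t^2\Sigma_{jj}\Delta_j$. Reducing the $j$th error variance by $t^2\Sigma_{jj}$ then gives the second perturbation, again with the same diagram. Hence the independences persist.

Conversely, suppose that they persist. We proceed in three steps.

*Step 1.* Let $W_a\perp\!\!\!\perp W_b\mid W_C$. Write $\alpha^{\rm T}W$ and $\beta^{\rm T}W$ for the residuals of $W_a$ and $W_b$ on $W_C$. Under $\Sigma+\Delta$, the partial covariance is
$$\alpha^{\rm T}\Delta\beta-(\Delta\alpha)_C^{\rm T}\{(\Sigma+\Delta)_{CC}\}^{-1}(\Delta\beta)_C.\tag{A2}$$
Fix $j$ and write $u=u_j$, $v=v_j$. The first-order terms give
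$$(\alpha^{\rm T}v)(\beta^{\rm T}v)=0,\qquad(\alpha^{\rm T}u)(\beta^{\rm T}v)+(\alpha^{\rm T}v)(\beta^{\rm T}u)=0.\tag{A3}$$

Suppose that $W_j$ is correlated with both $W_a$ and $W_b$ given $W_C$, which means that $\alpha^{\rm T}u$ and $\beta^{\rm T}u$ are nonzero. Then (A3) gives $\alpha^{\rm T}v=\beta^{\rm T}v=0$. With $\Delta=t\Delta_j'$, expression (A2) becomes
$$-t^2(\alpha^{\rm T}u)(\beta^{\rm T}u)\,v_C^{\rm T}\{(\Sigma+\Delta)_{CC}\}^{-1}v_C.$$
It follows that $v_C=0$, and hence that $v$ vanishes on $\{a,b\}\cup C$.

*Step 2.* We enlarge $\{a\}$ and $\{b\}$ to sets $A$ and $A'$ such that $W_A\perp\!\!\!\perp W_{A'}\mid W_C$ and $U=A\cup A'\cup C$ contains all its ancestors.

Given the current sets, suppose that $j\notin U$ and $v_j$ does not vanish on $U$. We claim that, given $W_C$, the variable $W_j$ is independent of $W_A$ or of $W_{A'}$. Otherwise it is correlated with some $a_0\in A$ and some $b_0\in A'$, and Step 1 shows that $v_j$ vanishes on $\{a_0,b_0\}\cup C$. The second equation of (A3), applied to $b_0$ and each member of $A$, shows that $v_j$ vanishes on $A$. By symmetry it vanishes on $A'$, a contradiction.

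We may therefore add $j$ to one of the two sets and retain independence. When no such $j$ remains, the $(U,U^c)$ block of $(I_p-B)^{-1}$ is zero. The same block of $B$ is then zero, as required.

*Step 3.* Restrict all matrices to $U$, and take any $a'\in A$ and $b'\in A'$. These are independent given the rest of $U$. Let $x$ and $y$ be the corresponding columns of the identity matrix minus $B$. Persistence of this zero of the precision matrix means that
$$x^{\rm T}\{\Omega+\mathrm{diag}(t_j)\}^{-1}y=0$$
for small $t_j$, and hence identically as a rational function.

Expand this function in powers of $z_j=1/(\Omega_{jj}+t_j)$. The terms are indexed by walks along bidirected edges from the support of $x$ to the support of $y$. If such a walk exists, take a shortest one, $i_0,\ldots,i_l$, where $l=0$ is allowed. Since $i_r$ is at distance $r$ from the support of $x$, no other walk contributes to the monomial $z_{i_0}\cdots z_{i_l}$. Its coefficient is
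$$(-1)^lx_{i_0}\Omega_{i_0i_1}\cdots\Omega_{i_{l-1}i_l}y_{i_l}\ne0,$$
a contradiction.

The support of $x$ consists of $a'$ and its children in $U$, and similarly for $y$. Thus no path in $U$ from $A$ to $A'$ has only colliders in its interior.

Finally, a path connecting $a$ and $b$ given $C$ would lie in $U$, with all its noncolliders in $A\cup A'$. List its endpoints and noncolliders in order. Some consecutive pair has one member in $A$ and the other in $A'$, and between them is a path of the kind just excluded. Hence $a$ and $b$ are separated given $C$. □

We next quantify Theorem 3. Substitute each of the $p+1$ perturbations in (2) into $f_s$, and let $\Psi_s(B,\Sigma)$ be the sum of the moduli of all nonconstant coefficients of the resulting polynomials. Theorem 3 says that $(B,\Sigma)$ is faithful if and only if $\Psi_s=0$ whenever $f_s=0$.

In a graph with hidden variables, $f_s$ is affine in each $\omega_j$, because $\Delta_j$ has rank one. The determinant formula for an update of rank two gives
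$$f_s(\Sigma+t\Delta_j'+t'\Delta_j)=f_s(\Sigma)+a_1t+a_2t'+a_3t^2,$$
where $a_2=\partial f_s/\partial\omega_j$. Multiplying $\lambda_j$ by $1+t$ replaces $W$ by $W+tv_j(W_j-\varepsilon_j)$. This corresponds to $t'=-2\omega_jt+(\Sigma_{jj}-\omega_j)t^2$, so it changes $f_s$ by
$$(a_1-2\omega_ja_2)t+\{a_3+(\Sigma_{jj}-\omega_j)a_2\}t^2.\tag{A4}$$
If $j$ has no parent, both coefficients in (A4) vanish.

For a set $A$ of measured variables, let $\partial_A$ denote differentiation with respect to each $\omega_j$ with $j\in A$. Put
$$D_s=\sum_{A\ne\varnothing}|\partial_Af_s|+\sum_j\left(\left|\lambda_j\frac{\partial f_s}{\partial\lambda_j}\right|+\left|\lambda_j^2\frac{\partial^2f_s}{\partial\lambda_j^2}\right|\right),$$
where the second sum is over measured variables with parents. Since $0<\omega_j\le\Sigma_{jj}$, (A4) implies
$$\Psi_s\le C(p)(1+\|\Sigma\|)D_s.\tag{A5}$$

We need two facts about $\pi$. First, let $R=1+\|B\|$, and let $R_*$ be its value when some specified gains are reset to one. Row $j$ of $B$ is proportional to $\lambda_j$ and involves no other gain, so $R\le R_*\prod(1+\lambda_j)$, the product being over those gains. Each entry of $B$ sums over at most $2^h$ paths, each with at most $h+1$ arrows. Given $G$, any fixed moment of $R$ or $R_*$ is therefore at most $e^{C(h+1)}$. Hence all their moments under $\pi$ are finite.

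Secondly, the gain of a variable with $d$ parents is independent of the direction of its coefficient vector, and has the $\chi_d$ density $g_d$. These densities are uniformly bounded, and $\lambda^lg_d(\lambda)=E(\chi_d^l)g_{d+l}(\lambda)$. Thus
$$(1+\lambda)^lg_d(\lambda)\le C_l(p+h)^l.\tag{A6}$$

**Lemma A2.** *For every triple $s$ and every $\eta>0$:*

(i) *under any member of $\mathcal P_D$, $\mathrm{pr}(|f_s|<\eta D_s)\le C(p,D)\eta^{1/2}$;*

(ii) *for every $l$, $\pi(|f_s|<\eta R^lD_s)\le C_l\eta^{1/2}$.*

*Proof.* By a union bound, it is enough to treat each summand of $D_s$ separately.

Consider $A=\{j_1,\ldots,j_r\}$, and condition on everything except the error variances of the measured variables. We may assume that $\partial_Af_s$ is not the zero polynomial. Taking ratios of successive derivatives gives, almost surely,
$$\frac{|f_s|}{|\partial_Af_s|}=\prod_{i=1}^r|\omega_{j_i}-\xi_i|,$$
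where $\xi_i$ does not depend on $\omega_{j_1},\ldots,\omega_{j_i}$. If $\omega$ has density at most $D$, then $E|\omega-\xi|^{-1/2}\le1+4D$ for all $\xi$. Integrate over $\omega_{j_1},\ldots,\omega_{j_r}$ in that order and apply Markov's inequality. This proves (i) for this summand. It also proves (ii), because $R$ does not involve the variances and has finite moments.

Now consider a gain $\lambda$, and condition on everything else. By (A4), $f_s=P(\lambda)$ is a polynomial of degree at most two, which we may assume to be nonconstant. Let $z=\max\lambda/|\lambda-\xi|$, the maximum being over its complex roots $\xi$. Then
$$|\lambda P'|+|\lambda^2P''|\le(2z+2z^2)|P|.$$
For $\eta\le1/4$, the event $|P|<\eta(|\lambda P'|+|\lambda^2P''|)$ therefore implies
$$|\lambda-\xi|\le2\lambda\eta^{1/2}\quad\text{for some root }\xi.$$
For small $\eta$, this confines $\log\lambda$ to two intervals of length at most $C\eta^{1/2}$, which proves (i).

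For (ii), we may take $l$ even. The event $\eta R^l>1/4$ has probability $O(\eta)$. Outside it, the same argument gives
$$|\lambda-\xi|\le2\eta^{1/2}R_*^{l/2}(1+\lambda)^{l/2+1}.$$
Divide the range of $\lambda$ into unit intervals and apply (A6) with exponent $l/2+3$. The conditional probability is at most $C\eta^{1/2}R_*^{l/2}(p+h)^{l/2+3}$. Taking expectations completes the proof. □

*Proof of Theorem 4.* Let $\Sigma'$ be the covariance matrix of a model drawn from $\pi$, and let $d(\Sigma')$ be its distance from $\Sigma(\mathcal K)$. We first show that
$$\pi\{\theta\in I,\ d(\Sigma')\le\epsilon\}\le C\epsilon^\kappa\qquad(\epsilon>0),\tag{A7}$$
with $\kappa=1/2$ in general and $\kappa=k$ under the rank condition. We may assume that $\epsilon\le1$. On the event in (A7), $\Sigma'$ is bounded and $|f_s(\Sigma')|\le C\epsilon$ for all $s\in\mathcal I$.

The pairs $(B,\gamma)$ with $B$ acyclic, $\theta(B)\in I$ and $\gamma\in\mathcal K$ form a closed semialgebraic set. By Theorem 3, $\Psi=\sum_{s\in\mathcal I}\Psi_s\{B,\Sigma(\gamma)\}$ is positive there. A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth (Bochnak et al., 1998, § 2.6). Applying this to $1/\Psi$ gives $\Psi\ge cR^{-l}$ for some $l$.

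Replacing $\Sigma(\gamma)$ by a matrix $\Sigma'$ within distance $\epsilon$ changes $\Psi$ by at most $C\epsilon R^{l'}$, for some $l'$. Since $R$ has all moments, we may discard an event of probability $O(\epsilon^\kappa)$ and assume that $\Psi(B,\Sigma')\ge cR^{-l}$. By (A5), some $s\in\mathcal I$ then has $|f_s|<C\epsilon R^lD_s$. Lemma A2(ii) gives (A7) with $\kappa=1/2$.

Under the rank condition, repeat this argument with $\Psi$ replaced by the sum of the moduli of the $k\times k$ minors of $J$. By (A4), the Jacobian of $(f_s)_{s\in\mathcal I}$ with respect to the variances and log gains is obtained from $J$ by bounded, boundedly invertible column operations and the deletion of zero columns. Outside an event of probability $O(\epsilon^k)$, one of its $k\times k$ minors therefore has modulus at least $cR^{-l}$.

Fix the rows and columns of that minor, and condition on all other parameters. The chosen functions $f_s$ define a polynomial map $T$ from the chosen variances and gains into $\mathbb R^k$, of degree at most $2k$. By Bézout's theorem, each point has at most $(2k)^k$ nonsingular preimages. The change-of-variables formula gives
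$$\int_{\|T\|\le C\epsilon}|\det T'|\le C\epsilon^k.$$
On the event in question, $1\le CR^l(\prod\lambda_j)|\det T'|$, the product being over the chosen gains. By (A6), $R^l\prod\lambda_j$ times the conditional prior density is at most $CR_*^l(p+h)^C$. This bound has finite expectation. Summing over the finitely many minors proves (A7) with $\kappa=k$.

We now pass to the data. Let $E_n=\{d(\hat\Sigma)\le tn^{-1/2}\}$. The matrix $Q=\Sigma'^{-1/2}\hat\Sigma\Sigma'^{-1/2}$ is independent of the model, and $E\|Q-I_p\|^\kappa=O(n^{-\kappa/2})$. If $\|Q-I_p\|\le1/2$, then
$$\|\hat\Sigma-\Sigma'\|\le2\|\hat\Sigma\|\,\|Q-I_p\|,$$
and $\hat\Sigma$ is bounded on $E_n$. Conditioning on $Q$ and using (A7), we find that, under the joint law of model and data,
$$\begin{aligned}E\{\Pi_n(I)1_{E_n}\}&=\mathrm{pr}(\theta\in I,\ E_n)\\&\le\mathrm{pr}(\|Q-I_p\|>1/2)+C_tE(n^{-1/2}+\|Q-I_p\|)^\kappa=O(n^{-\kappa/2}).\end{aligned}$$
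Conditioning on $G$ and $\gamma\in\mathcal K$ multiplies this bound by at most $1/\pi(G,\gamma\in\mathcal K)$. Under that conditional law, $E_n$ has probability close to one for large $t$, uniformly in $n$. Markov's inequality completes the proof. □

*Proof of Theorem 5.* Let $u$ and $v$ be the covariance and effect vectors of $X$. In this proof subscripts denote their coordinates, so that $v_X=1$ and $v_Y=\theta(B)$. By (A2), the two columns of $J$ belonging to $X$ have as entries the left sides of (A3), up to a positive factor in each row.

*Example 1.* Suppose that both columns vanish. From $Z_1\perp\!\!\!\perp Z_2$ we get $v_1v_2=0$ and $u_1v_2+u_2v_1=0$. Since $u_1u_2\ne0$, it follows that $v_1=v_2=0$. From $Z_1\perp\!\!\!\perp Y\mid X$ we get
$$(v_1-u_1/u_X)(v_Y-u_Y/u_X)=0,$$
so $v_Y=u_Y/u_X$.

The columns vanish for every faithful $B$, by Theorem 3. They also vanish for the true $B$, by (A4), because the relationships in $\mathcal I$ hold identically in $\gamma$. Hence $u_Y/u_X$ is the true effect, faithfulness excludes $I$, and $J$ has rank at least one when $\theta(B)\in I$. Apply Theorems 2(i) and 4.

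*Example 2.* Suppose that $v_Y\ne0$. Take the rows for the independence of $Y$ from each of $X,Z_1,Z_2$, and the row for $Z_1\perp\!\!\!\perp Z_2$. The two columns are
$$(v_Y,\ v_Yv_1,\ v_Yv_2,\ v_1v_2),\qquad(v_Yu_X,\ v_Yu_1,\ v_Yu_2,\ u_1v_2+u_2v_1).$$
If they were proportional, the first three entries would give $u_i=u_Xv_i$ for $i=1,2$. The last would then give $v_1v_2=0$, contradicting $u_1u_2\ne0$. Thus the rank is at least two, and $B$ is unfaithful. Apply Theorems 2(ii) and 4.

*Example 3.* If $B$ is faithful, Step 1 of the proof of Theorem 3 gives $v_0=v_1=v_2=0$. Apply (A3) to $Z_1\perp\!\!\!\perp Y\mid(X,Z_0)$. Here $\alpha^{\rm T}v$ is minus the coefficient of $X$ in the regression of $Z_1$ on $(X,Z_0)$, which is nonzero. Hence $\beta^{\rm T}v=0$, which says that $v_Y$ is the true effect. Theorem 4 gives $\Pi_n(I)\lesssim n^{-1/4}$.

For the lower bound, introduce independent hidden variables $L_0,L_1,L_2$ and a further hidden variable $S$. Keep the equation for $Y$, and let
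$$\begin{aligned}S&=a_1L_1+a_2L_2+\varepsilon_S,&X&=\lambda S+a_0L_0+\varepsilon_X',\\Z_0&=d_0L_0+tX+gS+\varepsilon_0',&Z_i&=b_iZ_0+d_iL_i+\varepsilon_i'\quad(i=1,2).\end{aligned}$$
Write $x$ for the parameter of this graph. Its effect is $b_{YX}+tb_{Y0}$, where $b_{YX}$ and $b_{Y0}$ are the coefficients in the equation for $Y$. With $\tau=t\lambda+g$, we have $\mathrm{cov}(L_i,Z_0)=\tau a_i\mathrm{var}(L_i)$ for $i=1,2$. Consequently
$$\mathrm{cov}(Z_1,Z_2\mid Z_0)=-\tau^2\,\frac{a_1a_2d_1d_2\,\mathrm{var}(L_1)\mathrm{var}(L_2)}{\mathrm{var}(Z_0)}.\tag{A8}$$

Let $\gamma(x)$ consist of the coefficients and residual variances from regressing each measured variable on its parents in $G$. The law of the measured variables factorises according to $G$ with the extra arrow $Z_1\to Z_2$. By (A8), the coefficient of that arrow is $O(\tau^2)$. Thus $\|\Sigma'(x)-\Sigma\{\gamma(x)\}\|=O(\tau^2)$ locally.

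It remains to check surjectivity in Lemma A1. Given $\gamma$, write the true equation for $X$ in terms of the true errors as
$$X=k_0\varepsilon_0+k_1\varepsilon_1+k_2\varepsilon_2+\varepsilon_X.$$
For almost every $\gamma$ we have $b_{Y0}\ne0$, and can fix $t$ with $b_{YX}+tb_{Y0}$ interior to $I$. Keep the true $b_1,b_2$, and give $\varepsilon_X',\varepsilon_0',\varepsilon_1',\varepsilon_2'$ a small variance $\eta$. Set
$$\lambda=d_1=d_2=1,\qquad g=-t,\qquad d_0=1-ta_0,$$
$$\mathrm{var}(L_0)=\omega_0-(1+t^2)\eta,\qquad a_0=\frac{k_0\omega_0-t\eta}{\mathrm{var}(L_0)},$$
$$\mathrm{var}(L_i)=\omega_i-\eta,\qquad a_i=\frac{k_i\omega_i}{\omega_i-\eta}\quad(i=1,2).$$
Choose $\omega_S$ to match the variance of $X$. It tends to $\omega_X>0$ as $\eta\to0$, so it is positive for small $\eta$.

These choices match the covariance matrix of $(Z_0,Z_1-b_1Z_0,Z_2-b_2Z_0,X)$, and hence all of $\Sigma(\gamma)$. They define a smooth local map $\gamma\mapsto x$ with $\gamma(x)=\gamma$ and $\tau(x)=0$. Since also $\partial\tau/\partial g=1$, the derivative of $(\gamma,\tau)$ is surjective. Lemma A1, with $k=1$ and $r=2$, gives $\Pi_n(I)\gtrsim n^{-1/4}$. □

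*Proof of Theorem 6.* Let $q_n$ be the $1-\alpha/2$ quantile of the pivot $\|Q-I_p\|$, so that $q_n\to0$. Let $\mathcal S_n$ be the set of positive definite $\Sigma$ with
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|\le q_n.$$
Let $C_n$ consist of the values $\theta(B)$ for which $B$ is acyclic and some $\Sigma\in\mathcal S_n$ satisfies
$$\|v_j\|^2\le K\|\Sigma\|\ \text{ for all }j,\qquad\Psi_s(B,\Sigma)\le K(1+\|\Sigma\|)|f_s(\Sigma)|\ \text{ for all }s.\tag{A9}$$

In the true model $\Sigma-\omega_jv_jv_j^{\rm T}$ is positive semidefinite. The first condition can therefore fail only if some $\omega_j<1/K$, which has probability at most $pD/K$. By (A5) and Lemma A2(i), the second fails with probability at most $C(p,D)K^{-1/2}$. Choose $K=K(p,D,\alpha)$ so that these bounds sum to at most $\alpha/2$. This proves coverage.

Now suppose that $\hat\Sigma\to\Sigma$, as happens almost surely. Then $\mathcal S_n$ shrinks to $\Sigma$. Consider any sequence of pairs $(B_n,\Sigma_n)$ satisfying (A9), with $\Sigma_n\in\mathcal S_n$. The matrices $(I_p-B_n)^{-1}$ are bounded and have determinant one, so the $B_n$ are bounded. Every limit point $B$ is acyclic and, by continuity, has $\Psi_s(B,\Sigma)=0$ whenever $f_s(\Sigma)=0$. By Theorem 3, $\theta(B)\in\Theta(\Sigma)$. The second assertion follows. □

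## Appendix 2

### *Graphical definitions*

A path in a path diagram is a sequence of distinct vertices, with consecutive vertices joined by a specified directed or bidirected edge. An interior vertex is a collider if both adjacent edges have an arrowhead at it. A vertex is an ancestor of itself and of every vertex that it reaches by a directed path.

A path connects $a$ and $b$ given $C$ if its noncolliders lie outside $C$ and each of its colliders is an ancestor of a member of $C$. Every vertex on such a path is an ancestor of a member of $\{a,b\}\cup C$. If there is no such path, $a$ and $b$ are separated given $C$.
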